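\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Student's $t$ Random Fourier Features Learn Holomorphic Operators at the Optimal Algebraic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features give an inexpensive method for operator learning. Existing error bounds either stop at the Monte Carlo rate $N^{-1/2}$ in the number of features $N$, or need conditions that tie the feature distribution to the data and the target. We prove that isotropic Student's $t$ features, with any fixed scale and any finite number of degrees of freedom, attain the error $O(N^{-a+\varepsilon})$. Here $a$ is the algebraic decay rate of the inputs, which may be bounded or Gaussian random fields. The operator must be holomorphic, with at most exponential growth, on a complex neighborhood of fixed width. Every $a>0$ is allowed for holomorphy in a Hilbert norm, and $a>1/2$ for holomorphy in the maximum norm. The features use no information about the input distribution. With $M$ noisy samples and $N\asymp M^{1/(2a+1)}$, the clipped, frequency-regularized least squares estimator has mean squared error $O(M^{-2a/(2a+1)+\varepsilon})$, plus the error of reconstructing the data. Both exponents are optimal in the worst case over the class. Gaussian features of fixed scale attain no algebraic rate on this class. The results apply to Burgers' equation and to lognormal Darcy flow.
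\end{abstract}

\section{Introduction}
Operator learning builds a surrogate for a map between function spaces, typically the solution operator of a partial differential equation (PDE), from input-output pairs. Kernel methods compete well with neural operators on standard benchmarks \cite{BDHO}. Random feature methods \cite{RR,NS,LNS} reduce the training to a linear least squares problem with $N$ unknown coefficients.

Yu and Schaeffer \cite{YS} proposed the regularized random Fourier feature method with finite element recovery (RRFF-FEM) for noisy data. It draws frequencies from a multivariate Student's $t$ distribution and penalizes the coefficients of high frequencies. They proved that the feature matrix is well-conditioned on sufficiently separated data, and they reported good accuracy on several PDEs. This leaves the basic question open. How fast does the method converge for a PDE solution operator, and how does it compare with methods designed for the problem?

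The available theory does not answer this question. The bounds of \cite{LN,LNS} have the Monte Carlo rate $N^{-1/2}$ for targets in a reproducing kernel Hilbert space. The bounds of \cite{NM} assume source conditions, which are hard to verify for a given PDE. Faster rates are possible with leverage score sampling \cite{Bach}, but the sampling law then depends on the input distribution. Spectral convergence is known for random features \cite{MY} and for kernels \cite{AHRS} when the number of input variables is fixed.

The natural standard of comparison is the theory of holomorphic operators, since Lipschitz continuity alone gives no algebraic rate \cite{AMP}. For inputs with coefficients $|u_j|\le j^{-s}$, $s>1$, polynomial and neural surrogates attain the exponent $s-1/2$ under the uniform distribution and $s-1$ in the worst case, up to a limit set by the output smoothness \cite{HSZ}. Statistical versions and minimax lower bounds appear in \cite{RWZ,HWZ}. Li and Zhang \cite{LZ} showed that holomorphic maps preserve the exponent of Kolmogorov widths. Gaussian inputs are treated in \cite{BCDM,MMSZ}. These constructions use a basis adapted to the inputs. We show that the features of \cite{YS} reach the optimal exponent with no such basis. Our contributions are as follows.
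\begin{itemize}
\item Suppose that the inputs decay at rate $a$ and have at most Gaussian tails (Assumption~\ref{as:in}), and that the operator is holomorphic on a neighborhood of fixed width with at most exponential growth (Assumption~\ref{as:op}). Then $N$ Student's $t$ features give the error $O(N^{-a+\varepsilon})$, and one draw serves all such operators (Theorem~\ref{thm:main}). For operators holomorphic in the Hilbert norm near the cube $|u_j|\le j^{-s}$, the exponent is $s-1/2$ for \emph{every} input distribution and every $s>1/2$.
\item Under the same assumptions, RRFF-FEM with clipped output and $N\asymp M^{1/(2a+1)}$ has mean squared error $O(M^{-2a/(2a+1)+\varepsilon})$, plus a reconstruction error (Theorem~\ref{thm:learn}). Noisy inputs are first projected onto a coarse space. The constants do not depend on the mesh.
\item No choice of features and no estimator has a better worst-case exponent (Theorem~\ref{thm:lower}). For Gaussian features of fixed scale, the error can be as large as $\exp(-C\sqrt{\log N})$ for every choice of coefficients (Theorem~\ref{thm:gauss}). So the heavy tails of the Student's $t$ distribution are essential when the scale is not tuned.
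\end{itemize}
To our knowledge, this is the first rate faster than $N^{-1/2}$ for random features with a fixed, data-independent distribution and nonlinear solution operators on infinite-dimensional inputs.

The main new step is a propagation of smallness argument that replaces leverage score sampling (Lemmas~\ref{lem:sample} and~\ref{lem:prop}). It combines the outlier removal of Dunagan and Vempala \cite{DV} with hypercontractivity, which was used for random features in a different regime in \cite{MMM}. The rate $N^{-a}$ for adapted polynomial spaces is in the spirit of \cite{LZ}, and we claim no novelty for it. The use of a random scale to reach analytic targets goes back to \cite{VZ}. For linear problems, the power of Gaussian random information was established in \cite{HKNPU}.

Section~\ref{sec:problem} defines the problem and the method. Section~\ref{sec:approx} proves the approximation theorem, and Section~\ref{sec:gen} gives the generalization bound and the lower bounds. Section~\ref{sec:ex} treats two PDEs, and Section~\ref{sec:concl} concludes.

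\section{Problem Statement}\label{sec:problem}
Inputs lie in a real, separable, infinite-dimensional Hilbert space $\cH$, such as $L^2(\mathbb T^d)$. We write $|\cdot|$ for the norm of $\cH$ and of its complexification $\cH_{\mathbb C}$. Outputs lie in a separable complex Hilbert space $\cV$ with norm $\|\cdot\|$.

The data $(\tilde u_i,\tilde v_i)$, $i\in[M]$, come from i.i.d.\ copies of a triple $(u,\tilde u,\tilde v)$. Here $u$ is the true input, and $\tilde u$ and $\tilde v$ are reconstructions of $u$ and $G(u)$ from noisy measurements. Set $\bar v=\E[\tilde v\mid u,\tilde u]$. We assume that $\E[\|\tilde v-\bar v\|^2\mid u,\tilde u]\le\varsigma^2$, and we define the reconstruction error by
\[
\Delta^2=\E\|G(\tilde u)-G(u)\|^2+\E\|\bar v-G(u)\|^2 .
\]

\begin{problem}
Construct $\hat G$ from the data so that $\E\|\hat G(\tilde u)-G(u)\|^2$ is small on a new sample, using features drawn without knowledge of $G$ or of the input distribution.
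\end{problem}

\subsection{Random Feature Model}
Let $g$ be Gaussian white noise on $\cH$, that is, a sequence of independent standard normal coordinates in some orthonormal basis. The law of the process $u\mapsto\langle g,u\rangle$ does not depend on the basis. Fix $\sigma>0$ and $0<\nu<\infty$, and set
\[
\omega=\tau g,\qquad \tau=\sigma\sqrt{\nu/\chi^2_\nu},\qquad \phi_\omega(u)=\exp(i\langle\omega,u\rangle),
\]
where $\chi^2_\nu$ is independent of $g$. Let $\rho$ be the law of $\omega$, and let $\rho_\tau$ be its law given $\tau$. By the law of large numbers, $\tau$ is almost surely a function of $\omega$. We draw $\omega_1,\dots,\omega_N$ independently from $\rho$, with scales $\tau_1,\dots,\tau_N$.

\subsection{Finite Element Recovery Map}
We assume that $\tilde u$ lies in an $n$-dimensional space $V_n\subset\cH$, such as a finite element space, with orthogonal projection $P_n$. Then only $P_n\omega$ enters the features, and it has the multivariate Student's $t$ distribution on $V_n$. Given $\alpha>0$ and $p\ge0$, the coefficients $\hat c_k\in\cV$ minimize
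\begin{equation}\label{eq:rrff}
\sum_{i=1}^M\Big\|\sum_{k=1}^Nc_k\phi_{\omega_k}(\tilde u_i)-\tilde v_i\Big\|^2+\alpha\sum_{k=1}^N\Big(\frac{|P_n\omega_k|}{\sqrt n}\Big)^p\|c_k\|^2 .
\end{equation}
Up to the normalization of $\alpha$ and $\sigma$, this is the objective of \cite{YS}. If the $\tilde v_i$ are finite element interpolants of noisy nodal values, then \eqref{eq:rrff} can be solved node by node, and $\|\bar v-G(u)\|$ is the interpolation error when the noise is centered. The estimator is
\[
\hat G=\Pi\Big(\sum_k\hat c_k\phi_{\omega_k}\Big),
\]
where $\Pi$ is the projection onto the ball of radius $B=\exp((\log M)^{2/3})$ in $\cV$.

\section{Approximation by Random Fourier Features}\label{sec:approx}

\subsection{Background}
Let $(e_j)_{j\ge1}$ be an orthonormal basis of $\cH$. It appears only in the analysis. For $l\ge1$, let $u_{[l]}$ be the projection of $u$ onto \emph{level} $l$, the span of $\{e_j:2^{l-1}\le j<2^l\}$. Holomorphy is measured in a separable complex Banach space $\cX$ that contains every $e_j$ and embeds continuously in $\cH_{\mathbb C}$.

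We use three standard facts. First, let $H_\kappa$ be the orthonormal Hermite polynomials, indexed by multi-indices $\kappa$. For $z\in\cH$,
\begin{equation}\label{eq:herm}
e^{i\langle g,z\rangle}=e^{-|z|^2/2}\sum_\kappa \frac{i^{|\kappa|}z^\kappa}{\sqrt{\kappa!}}H_\kappa(g).
\end{equation}
A Hermite series $P(g)$ of degree at most $k$ satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$ \cite{Janson}. By Minkowski's inequality, this also holds for $\cV$-valued series.

Second, an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$.

Third, let $\psi_1,\dots,\psi_N$ be i.i.d.\ vectors in a separable Hilbert space with $\|\psi_k\|^2\le\Lambda$, where $\Lambda\ge1$, and $\E[\psi_k\otimes\psi_k]\preceq I$. The intrinsic dimension Bernstein inequality \cite{Tropp,Minsker} gives
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\frac1N\sum_k\psi_k\otimes\psi_k-\E[\psi_1\otimes\psi_1]\Big\|>\frac12\Big)\le C\Lambda e^{-cN/\Lambda}
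\end{equation}
with universal constants.

\subsection{Main Result}
We first state the assumptions on the input distribution $\mu$ and on the operator.

\begin{assumption}\label{as:in}
There are constants $0<a\le b$, $0\le\vartheta<\min(a,1/2)$ and $R\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $l$ and every complex vector $w$ in level $l$,
\[
\|w\|_\cX\le R2^{(b-a+\vartheta)l}|w|,\qquad \E\|g_{[l]}\|_\cX\le R2^{(b-a+1/2)l}.
\]
\item[(ii)] For every $t\ge1$, with $\mu$-probability at least $1-e^{-t}$, all levels satisfy
\[
|u_{[l]}|\le R2^{-bl}\big(1+\sqrt{2^{-l}t}\big),\qquad \|u_{[l]}\|_\cX\le R2^{-al}\big(1+2^{\vartheta l}\sqrt{2^{-l}t}\big).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:op}
There are $r>0$ and a set $\cK\subset\cH\cap\cX$ with $\mu(\cK)=1$ such that $G$ is a holomorphic map from $\{w\in\cX:\dist_\cX(w,\cK)<r\}$ to $\cV$, and $\|G(w)\|\le R\exp(R\|w\|_\cX)$ on this set. We denote the class of these operators by $\cG$.
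\end{assumption}

Thus $b$ is the decay rate of the inputs in $\cH$, and $a$ is their decay rate in $\cX$. Summing (ii) over the levels shows that $\|u\|_\cX\le C\sqrt t$ with probability at least $1-e^{-t}$. In particular, $\|G\|_{L^4(\mu)}\le C$ on $\cG$.

\begin{remark}\label{rem:gauss}
Suppose that (i) holds, that $u$ is a centered Gaussian, and that the covariance of each $u_{[l]}$ is at most $C^22^{-(2b+1)l}I$. Then (ii) holds with a larger $R$. Indeed, by Jensen's inequality the expected norms of $u_{[l]}$ are at most those of $C2^{-(b+1/2)l}g_{[l]}$. Now apply Gaussian concentration on level $l$ with $t+l+1$ in place of $t$, and use that $\sqrt l\,2^{(\vartheta-1/2)l}$ is bounded.
\end{remark}

\begin{remark}\label{rem:cases}
The main cases of Assumption~\ref{as:in} are the following. A \emph{Mat\'ern field of order $s$} is a centered Gaussian field on $\mathbb T^d$ with covariance $c_1(c_2I-\nabla^2)^{-s-d/2}$, where $c_1,c_2>0$.
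\begin{enumerate}
\item[(a)] Let $\cX=\cH_{\mathbb C}$, $a=b$ and $\vartheta=0$. Then $\mu$ can be any distribution on a set with Kolmogorov widths $O(n^{-a})$, or any centered Gaussian with covariance eigenvalues $O(j^{-2a-1})$. In the first case, build the basis from sums of near-optimal spaces of dimensions $1,2,4,\dots$, and restrict $\cH$ to its closed span.
\item[(b)] Let $\cH=L^2(\mathbb T^d)$ and $\cX=H^{s_0}$ with $0\le s_0<s$, and use the Fourier basis. Then $\mu$ can be any distribution on a ball of $H^s$, or a Mat\'ern field of order $s$. Here $a=(s-s_0)/d$, $b=s/d$ and $\vartheta=0$.
\item[(c)] Let $\cH=L^2(\mathbb T^d)$, $\cX=C(\mathbb T^d)$ and $s>d/2$, and use sufficiently regular compactly supported wavelets. On level $l$ they satisfy $\|w\|_\infty\le C2^{l/2}\max_j|w_j|$. Then $\mu$ can be any distribution on a ball of $C^s$, or a Mat\'ern field of order $s$. Here $b=s/d$, $a$ is any number in $(b-1/2,b)$, and $\vartheta=1/2-(b-a)$.
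\end{enumerate}
\end{remark}

\begin{theorem}[Approximation Rate]\label{thm:main}
Let Assumptions~\ref{as:in} and~\ref{as:op} hold, and let $\varepsilon>0$. There are $C,c>0$, depending only on $\varepsilon,a,b,\vartheta,R,r,\nu,\sigma$, such that the following holds for each $N\ge2$ with probability at least $1-C\exp(-N^c)$. For every $G\in\cG$ there are $c_1,\dots,c_N\in\cV$ with
\[
\Big\|G-\sum_{k=1}^Nc_k\phi_{\omega_k}\Big\|_{L^2(\mu;\cV)}\le CN^{-a+\varepsilon},\qquad \sum_{k=1}^N\|c_k\|^2\le2N^{2(b-a)},
\]
and $c_k=0$ whenever $\tau_k>C(\log N)^{b+1/2}$.
\end{theorem}

The distribution $\rho$ is the same for all $a$, $b$, $\cX$, $\mu$ and bases, and the exponent does not saturate as $a$ grows. The proof is by duality. We show that a function which is nearly orthogonal to the sampled features is nearly orthogonal to $G$.

\subsection{Proof of the Main Result}
Fix $0<\delta<\min(a,1)/20$, and let $m$ be a large integer, which will be of order $\log N$. Constants and $o(\cdot)$ terms, as $m\to\infty$, depend only on $\delta$ and the parameters in the theorem. Set $a_*=b-a+\vartheta$. Since $a_*<b$, we can choose $\beta_0$, $\beta$ and $\gamma<1$ with
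\begin{equation}\label{eq:exps}
a_*+\tfrac12<\beta_0<\beta<\gamma\big(b+\tfrac12\big).
\end{equation}
Let $l_0=\lfloor\gamma\log_2m\rfloor$ and $J=2^{l_0}-1\asymp m^\gamma$. Write $u=u^-+u^+$, where the \emph{head} $u^-\in\mathbb R^J$ consists of the levels $l\le l_0$, and $u^+$ is the \emph{tail}. We often use that $m^{CJ}=2^{o(m)}$. For $\zeta\in\mathbb C$, define
\[
\wt(l)=\max(1,l-l_0),\qquad D_\zeta u=\sum_l\zeta^{\wt(l)}u_{[l]} .
\]
A coordinate in level $l$ has weight $\wt(l)$, and the weight of a monomial is the sum of the weights of its factors. Set $\lambda=2^{-(2b+1)m}$ and $\tau_0=m^{\beta_0}$. Fix $C_0$, depending only on $b$, such that
\begin{equation}\label{eq:C0}
\mathbb P(|g^-|>C_0\sqrt m)\le9^{-m}\lambda .
\end{equation}

Let $\cK_m$ be the set of $u\in\cK$ that satisfy Assumption~\ref{as:in}(ii) with $t=4(b+1)m$, and let $\mu_m$ be the restriction of $\mu$ to $\cK_m$. For $u\in\cK_m$, summing geometric series gives $|u^-|+\|u^-\|_\cX+\|u\|_\cX\le C\sqrt m$ and
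\begin{align}
\|D_\zeta u^+\|_\cX&\le C\big(J^{-a}+\sqrt m\,J^{a_*-b-1/2}\big)=o(1)&&\text{for }|\zeta|\le2^{a-\delta},\label{eq:tailX}\\
m^{2\beta}|D_\zeta u^+|^2&\le Cm^{2\beta+1}J^{-2b-1}=o(m)&&\text{for }|\zeta|\le2^{b-\delta}.\label{eq:tailH}
\end{align}
Both limits follow from \eqref{eq:exps}. By Assumption~\ref{as:in}(i) and \eqref{eq:exps}, complex head vectors $w$ satisfy
\begin{equation}\label{eq:head}
|w|\le C\sqrt m/\tau_0\quad\Longrightarrow\quad\|w\|_\cX\le Cm^{a_*+1/2-\beta_0}\log m=o(1).
\end{equation}

The first lemma says that features of moderate scale lie close to a space of dimension about $2^m$.

\begin{lemma}\label{lem:compress}
There is a subspace $S\subset L^2(\mu_m)$ with $\dim S\le2^{(1+2\delta)m}$ such that, for all $\tau\le2m^\beta$,
\[
\E_g\dist(\phi_{\tau g},S)^2\le2^{-2(b-2\delta)m}.
\]
\end{lemma}

\begin{proof}
Partition the ball $\{|u^-|\le C\sqrt m\}$ into $m^{CJ}=2^{o(m)}$ cells of diameter at most $m^{-\beta}$, and pick a point $y$ in each cell. Let $S$ be spanned by the products of the indicator of a cell and a monomial in $u-y$ of weight at most $m$. With $x=2^{-1-\delta}$, the number of such monomials is at most
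\[
x^{-m}\prod_l\big(1-x^{\wt(l)}\big)^{-2^{l-1}}\le2^{(1+\delta)m}e^{CJ}.
\]
This gives the bound on $\dim S$.

Fix $u\in\cK_m$ with $u^-$ in the cell of $y$. Then $\phi_{\tau g}(u)=e^{i\tau\langle g,y\rangle}f(1)$, where
\[
f(\zeta)=\exp\big(i\tau\langle g,D_\zeta(u-y)\rangle\big)=\sum_{k\ge0}f_k\zeta^k
\]
is almost surely holomorphic for $|\zeta|<2^b$. Each $f_k$ is a combination of monomials in $u-y$ of weight $k$, with coefficients that depend only on $\tau g$. On the circle $|\zeta|=2^{b-\delta}$, \eqref{eq:tailH} gives
\[
\E_g|f(\zeta)|^2=\exp\big(2\tau^2|\operatorname{Im}D_\zeta(u-y)|^2\big)=2^{o(m)} .
\]
By Cauchy's formula, $(\E_g|f_k|^2)^{1/2}\le2^{o(m)-(b-\delta)k}$. Sum over $k>m$, square, and integrate over $u$.
\end{proof}

Let $\Omega=\{\omega:m^\beta\le\tau\le2m^\beta\}$. The polynomial tail of $\tau$ gives
\begin{equation}\label{eq:shell}
\rho(\Omega)\ge cm^{-\beta\nu}=2^{-o(m)}.
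\end{equation}
This is the only property of $\tau$ that we need. For $h\in L^2(\mu_m;\cV)$, with norm $\|h\|$, define $\hat h(\omega)=\int h\,\overline{\phi_\omega}\,d\mu_m$. Note that $\|\hat h(\omega)\|\le\|h\|$. The next lemma shows that the samples control $\hat h$ on all of $\Omega$ except a small set.

\begin{lemma}\label{lem:sample}
There is a deterministic set $E\subset\Omega$ with $\rho(\Omega\setminus E)\le2^{-\delta m}$ and the following property. If $N\ge2^{(1+7\delta)m}$, then with probability at least $1-C\exp(-2^{\delta m/2})$, every $h$ satisfies
\begin{equation}\label{eq:Q}
\int_E\|\hat h\|^2d\rho\le Q(h)^2:=\lambda\|h\|^2+\frac2N\sum_{k:\,\omega_k\in E}\|\hat h(\omega_k)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $A\subset\Omega$, define on the scalar space $L^2(\mu_m)$
\[
\Sigma_A=\int_A\phi_\omega\otimes\phi_\omega\,d\rho,\qquad \Psi(A)=\log\det(I+\Sigma_A/\lambda),\qquad \ell_A(\omega)=\langle(\Sigma_A+\lambda)^{-1}\phi_\omega,\phi_\omega\rangle .
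\]
The eigenvalues of $\Sigma_\Omega$ are at most $1$. By Lemma~\ref{lem:compress}, those beyond the first $\dim S$ have sum at most $2^{-2(b-2\delta)m}$. Hence
\[
\Psi(\Omega)\le\dim S\cdot\log(1+1/\lambda)+2^{(1+4\delta)m}\le2^{(1+5\delta)m}.
\]

Set $\Lambda=2^{(1+6\delta)m}$, $E_0=\Omega$, and $E_{i+1}=\{\omega\in E_i:\ell_{E_i}(\omega)\le\Lambda\}$. By concavity of $\log\det$,
\[
\Psi(E_i)-\Psi(E_{i+1})\ge\tr\big[(\Sigma_{E_i}+\lambda)^{-1}(\Sigma_{E_i}-\Sigma_{E_{i+1}})\big]=\int_{E_i\setminus E_{i+1}}\ell_{E_i}\,d\rho\ge\Lambda\rho(E_i\setminus E_{i+1}).
\]
Summing over $i$ shows that $E=\bigcap_iE_i$ satisfies $\rho(\Omega\setminus E)\le\Psi(\Omega)/\Lambda\le2^{-\delta m}$. Since $\Sigma_{E_i}\to\Sigma_E$ in norm, we have $\ell_E\le\Lambda$ on $E$.

Apply \eqref{eq:bern} to $\psi_k=\mathbf 1_E(\omega_k)(\Sigma_E+\lambda)^{-1/2}\phi_{\omega_k}$. With the stated probability,
\[
\Sigma_E\preceq\frac1N\sum_{k:\,\omega_k\in E}\phi_{\omega_k}\otimes\phi_{\omega_k}+\frac12(\Sigma_E+\lambda).
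\]
This is \eqref{eq:Q} for scalar $h$. Summing over an orthonormal basis of $\cV$ gives the general case.
\end{proof}

The set $E$ depends on $\mu$, and we know nothing about it except its measure. We now show that $\hat h$ cannot concentrate on its complement. Let $T_\tau$ be the operator that multiplies the head by $\tau_0$ and the tail by $\tau$, and set
\[
\|h\|_\tau^2=\E\|\hat h(T_\tau g)\|^2 .
\]

\begin{lemma}\label{lem:prop}
If $h$ satisfies \eqref{eq:Q}, then $\|h\|_\tau\le2^{\delta m}Q(h)$ for some $\tau\in[m^\beta,2m^\beta]$.
\end{lemma}

\begin{proof}
By \eqref{eq:shell} and Markov's inequality, there is a $\tau$ in this interval with
\begin{equation}\label{eq:goodtau}
\rho_\tau(E^c)\le2^{-\delta m+o(m)},\qquad\int_E\|\hat h\|^2d\rho_\tau\le2^{o(m)}Q(h)^2 .
\end{equation}
For $\theta\in\mathbb R^J$ with $|\theta|\le C_0\tau_0\sqrt m$, let $\pi_\theta$ be the law of $\theta+m^{-1/2}g^-+\tau g^+$. It has the same tail as $\rho_\tau$. Comparing the Gaussian densities of the heads gives
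\[
\frac{d\pi_\theta}{d\rho_\tau}\le(\tau\sqrt m)^J\exp(|\theta|^2/\tau^2)=2^{o(m)},
\]
because $\beta_0<\beta$. So \eqref{eq:goodtau} also holds with $\pi_\theta$ in place of $\rho_\tau$. Splitting into $E$ and $E^c$ and using H\"older's inequality, we obtain
\begin{equation}\label{eq:split}
\|\hat h\|_{L^2(\pi_\theta)}\le2^{o(m)}Q(h)+2^{-\delta m/5}\|\hat h\|_{L^4(\pi_\theta)} .
\end{equation}

Under $\pi_\theta$, the function $\hat h$ takes the form
\[
\int h(u)e^{-i\langle\theta,u\rangle}e^{-i\langle g,z(u)\rangle}\,d\mu_m(u),\qquad z(u)=m^{-1/2}u^-+\tau u^+ .
\]
By \eqref{eq:tailH}, $z_*^2:=\sup_{\cK_m}|z(u)|^2=o(m)$. By \eqref{eq:herm}, the Hermite component of degree $j$ has $L^2$ norm at most $\|h\|z_*^j/\sqrt{j!}$. Let $k=\lfloor\delta m/10\rfloor$. We apply hypercontractivity to the part of degree at most $k$ and to each higher component. For large $m$ this gives
\[
\|\hat h\|_{L^4(\pi_\theta)}\le3^{k/2}\|\hat h\|_{L^2(\pi_\theta)}+\|h\|\sum_{j>k}\Big(\frac{3ez_*^2}{j}\Big)^{j/2}\le2^{\delta m/10}\|\hat h\|_{L^2(\pi_\theta)}+\sqrt\lambda\,\|h\| .
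\]
Insert this in \eqref{eq:split} and absorb the $L^2$ term on the left. Since $\sqrt\lambda\|h\|\le Q(h)$, we get $\|\hat h\|_{L^2(\pi_\theta)}\le2^{o(m)}Q(h)$, uniformly in $\theta$.

Finally, the law of $T_\tau g$ is the mixture of the $\pi_\theta$ over $\theta\sim\mathcal N(0,(\tau_0^2-m^{-1})I_J)$. By \eqref{eq:C0}, the values $|\theta|>C_0\tau_0\sqrt m$ have probability at most $\lambda$. They contribute at most $\lambda\|h\|^2\le Q(h)^2$ to $\|h\|_\tau^2$.
\end{proof}

The last lemma is the only one that involves the operator.

\begin{lemma}\label{lem:holo}
For all $G\in\cG$, $\tau\in[m^\beta,2m^\beta]$ and $h\in L^2(\mu_m;\cV)$,
\[
\Big|\int\langle G,h\rangle\,d\mu_m\Big|\le2^{-(a-2\delta)m}\|h\|+2^{(b-a+1/2+2\delta)m}\|h\|_\tau .
\]
\end{lemma}

\begin{proof}
Write $T=T_\tau$. Let $W$ have independent standard complex Gaussian coordinates on the levels $l\le l_0+m$, so that $\E[W^\kappa\overline{W^{\kappa'}}]=\kappa!\,\delta_{\kappa\kappa'}$.

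\emph{Step 1: Gaussian windows.} For $y\in\mathbb R^J$ and a $\cV$-valued polynomial $P$ in these coordinates, let
\[
\Phi_{y,P}(u)=e^{-|T(u-y)|^2/2}P(u-y).
\]
Write $P(T^{-1}z)=\sum_\kappa p_\kappa z^\kappa$, and set $A(g)=e^{-i\langle Tg,y\rangle}\sum_\kappa(-i)^{|\kappa|}\sqrt{\kappa!}\,p_\kappa H_\kappa(g)$. By \eqref{eq:herm}, $\Phi_{y,P}(u)=\E[A(g)\phi_{Tg}(u)]$. Also $\E\|A(g)\|^2=\sum_\kappa\kappa!\|p_\kappa\|^2=\E\|P(T^{-1}W)\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:window}
\Big|\int\langle\Phi_{y,P},h\rangle\,d\mu_m\Big|\le\|P(T^{-1}W)\|_{L^2}\,\|h\|_\tau .
\end{equation}

\emph{Step 2: Local polynomials.} Let $U$ be the set of $y\in\mathbb R^J$ with $|y-u^-|\le C_0\sqrt m/\tau_0$ for some $u\in\cK_m$. By \eqref{eq:tailX} and \eqref{eq:head}, every $y\in U$ satisfies $\dist_\cX(y,\cK)=o(1)$ and $\|y\|_\cX\le C\sqrt m$. Therefore
\[
F_y(w)=G(y+w)\exp\Big(\frac{\tau^2}2\sum_{j>J}w_j^2\Big)
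\]
is holomorphic on a neighborhood of $\{\|w\|_\cX\le r/2\}$, and on this ball
\begin{equation}\label{eq:Fbound}
\|F_y(w)\|\le2^{o(m)}\exp(\tau^2|w^+|^2/2).
\end{equation}
Let $F_{y,k}(w)$ be the coefficient of $\zeta^k$ in the Taylor series of $F_y(D_\zeta w)$. It depends only on the levels of weight at most $k$, and it is a polynomial in $w$. Set $P_y=\sum_{k\le m}F_{y,k}$.

\emph{Step 3: Norm of $P_y$.} Let $\zeta_0=2^{-(b-a+1/2+\delta)}$ and $Z=\tau_0^{-1}\sum_l\zeta_0^{\wt(l)}\|W_{[l]}\|_\cX$. By Assumption~\ref{as:in}(i) and Gaussian concentration, $\|W_{[l]}\|_\cX$ has $L^{4m}$ norm at most $C(2^{(b-a+1/2)l}+\sqrt m\,2^{a_*l})$. Since $b-a\le a_*\le b-a+1/2$, it follows that
\[
\|Z\|_{L^{4m}}\le Cm^{a_*+1/2-\beta_0}\log m=o(1).
\]
For $|\zeta|\le\zeta_0/(1+2Z/r)$ we have $\|D_\zeta T^{-1}W\|_\cX\le r/2$, because $\wt(l)\ge1$ and $\tau\ge\tau_0$. Cauchy's estimate and \eqref{eq:Fbound} give, for $k\le m$,
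\[
\|F_{y,k}(T^{-1}W)\|\le2^{o(m)}\zeta_0^{-m}(1+2Z/r)^m\exp\Big(\frac12\sum_{l>l_0}\zeta_0^{2\wt(l)}|W_{[l]}|^2\Big).
\]
The factor $(1+2Z/r)^m$ has $L^4$ norm $\|1+2Z/r\|_{L^{4m}}^m=2^{o(m)}$. Since $\zeta_0^2\le2^{-1-2\delta}$, the fourth moment of the exponential factor is at most
\[
\prod_{l>l_0}\big(1-2\zeta_0^{2\wt(l)}\big)^{-2^{l-1}}\le e^{CJ}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:fock}
\|P_y(T^{-1}W)\|_{L^2}\le2^{(b-a+1/2+\delta)m+o(m)} .
\end{equation}

\emph{Step 4: The approximant.} Define
\[
\tilde G=\Big(\frac{\tau_0^2}{2\pi}\Big)^{J/2}\int_U\Phi_{y,P_y}\,dy .
\]
The prefactor times the volume of $U$ is at most $m^{CJ}=2^{o(m)}$. By \eqref{eq:window} and \eqref{eq:fock},
\[
\Big|\int\langle\tilde G,h\rangle\,d\mu_m\Big|\le2^{(b-a+1/2+2\delta)m}\|h\|_\tau .
\]
It remains to show that $\|G(u)-\tilde G(u)\|\le2^{-(a-2\delta)m}$ for $u\in\cK_m$. With $y=u^-+g^-/\tau_0$, we have
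\[
\tilde G(u)=\E\big[\mathbf 1_U(y)e^{-\tau^2|u^+|^2/2}P_y(u-y)\big].
\]

Suppose first that $|g^-|\le C_0\sqrt m$, so that $y\in U$. By \eqref{eq:tailX}, \eqref{eq:tailH}, \eqref{eq:head} and \eqref{eq:Fbound}, the function $\zeta\mapsto F_y(D_\zeta(u-y))$ is holomorphic and bounded by $2^{o(m)}$ for $|\zeta|\le2^{a-\delta}$. Its value at $\zeta=1$ is $G(u)e^{\tau^2|u^+|^2/2}$. Cauchy's estimate gives
\[
\big\|G(u)-e^{-\tau^2|u^+|^2/2}P_y(u-y)\big\|\le2^{-(a-\delta)m+o(m)} .
\]

For general $y\in U$, the same bound $2^{o(m)}$ holds on the disc $|\zeta|\le(1+|g^-|/\sqrt m)^{-1}$. Hence $\|P_y(u-y)\|\le2^{o(m)}(1+|g^-|/\sqrt m)^m$. Since $\E|g^-|^{2m}\le(J+2m)^m\le(3m)^m$, this bound has $L^2$ norm at most $2^{o(m)}3^m$. Also $\|G(u)\|\le2^{o(m)}$. By \eqref{eq:C0} and the Cauchy--Schwarz inequality, the event $|g^-|>C_0\sqrt m$ contributes at most $2^{o(m)}\sqrt\lambda\le2^{-am}$ to the error.
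\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ is large, since otherwise the probability bound is vacuous. Let $m=\lfloor(1+7\delta)^{-1}\log_2N\rfloor$, and work on the event of Lemma~\ref{lem:sample}. Lemmas~\ref{lem:prop} and~\ref{lem:holo} give, for all $G\in\cG$ and all $h$,
\[
\Big|\int\langle G,h\rangle\,d\mu_m\Big|\le\eta\|h\|+A\Big(\frac1N\sum_{k:\,\omega_k\in E}\|\hat h(\omega_k)\|^2\Big)^{1/2},
\]
where $\eta=2\cdot2^{-(a-3\delta)m}$ and $A=\sqrt2\cdot2^{(b-a+1/2+3\delta)m}$. The right side is the support function of the weakly compact convex set
\[
\Big\{f+\sum_{k:\,\omega_k\in E}c_k\phi_{\omega_k}:\ \|f\|\le\eta,\ \sum_k\|c_k\|^2\le A^2/N\Big\}\subset L^2(\mu_m;\cV).
\]
By the Hahn--Banach theorem, $G$ belongs to this set. The resulting coefficients satisfy $\sum_k\|c_k\|^2\le A^2/N\le2N^{2(b-a)}$, and they vanish unless $\tau_k\le2m^\beta$.

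The approximant is bounded by $\sum_k\|c_k\|\le A$ everywhere, and $\mu(\cK_m^c)\le e^{-4(b+1)m}$. So the $L^2$ error on $\cK_m^c$ is at most
\[
\|G\|_{L^4(\mu)}e^{-(b+1)m}+Ae^{-2(b+1)m}\le C2^{-am}.
\]
The total error is at most $CN^{-(a-3\delta)/(1+7\delta)}$. Taking $\delta$ small completes the proof.
\end{proof}

\section{Generalization and Optimality}\label{sec:gen}

\subsection{Generalization Error}
Theorem~\ref{thm:main} needs no independence, density or known basis for $\mu$. We can therefore apply it directly to the law of the reconstructed input $\tilde u$. Appendix A verifies Assumption~\ref{as:in} for a projection of noisy inputs.

\begin{theorem}[Learning from Noisy Data]\label{thm:learn}
Let Assumptions~\ref{as:in} and~\ref{as:op} hold with $\mu$ the law of $\tilde u$, and let $u\in\cK$ almost surely. Let $2\le N\le M$, $p\ge0$ and $0<\alpha\le N^{1-2(b-a)}$. For every $\varepsilon>0$,
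\[
\E\|\hat G(\tilde u)-G(u)\|^2\le CM^\varepsilon\Big(N^{-2a}+(1+\varsigma^2)\frac NM\Big)+C\Delta^2 .
\]
The expectation is over the features, the training data and the test sample. The constant depends only on $p$ and the parameters in Theorem~\ref{thm:main}. In particular, for fixed $\varsigma$, the choice $N\asymp M^{1/(2a+1)}$ gives $O(M^{-2a/(2a+1)+\varepsilon}+\Delta^2)$.
\end{theorem}

If $b-a\le1/2$, then every $\alpha\in(0,1]$ is admissible. The proof uses a leave-one-out argument in the manner of \cite{FW}.

\begin{proof}
Condition on the features and take $M+1$ samples. Let $\mathbf A_{ik}=\phi_{\omega_k}(\tilde u_i)$, and let $\mathbf W$ be diagonal with entries $(|P_n\omega_k|/\sqrt n)^p$. The matrix $\mathbf H=\mathbf A(\mathbf A^*\mathbf A+\alpha\mathbf W)^{-1}\mathbf A^*$ satisfies $0\preceq\mathbf H\preceq I$ and $\tr\mathbf H\le N$.

Let $\hat f_i$ be the unclipped prediction at $\tilde u_i$ computed without sample $i$. The Sherman--Morrison formula gives $(1-\mathbf H_{ii})\hat f_i=\sum_{j\ne i}\mathbf H_{ij}\tilde v_j$. With $f_i=G(\tilde u_i)$, this becomes
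\[
(1-\mathbf H_{ii})(\hat f_i-f_i)=((\mathbf H-I)f)_i+\sum_{j\ne i}\mathbf H_{ij}(\bar v_j-f_j)+\sum_{j\ne i}\mathbf H_{ij}(\tilde v_j-\bar v_j).
\]
The off-diagonal part of $\mathbf H$ has operator norm at most $1$ and squared Frobenius norm at most $N$. Given the inputs, the terms $\tilde v_j-\bar v_j$ are independent and centered.

If $\mathbf H_{ii}\le1/2$, we use this identity and the fact that $\Pi$ is a contraction. There are at most $2N$ other indices, and for them $\|\Pi\hat f_i-\Pi f_i\|^2\le4B^2$. Since $\E\|\bar v_j-f_j\|^2\le2\Delta^2$, we obtain
\[
\sum_i\E\|\Pi\hat f_i-\Pi f_i\|^2\le8\,\E\|(I-\mathbf H)f\|^2+16(M+1)\Delta^2+(4\varsigma^2+8B^2)N .
\]
For any coefficient vector $c$, the minimizing property of ridge regression gives
\[
\|(I-\mathbf H)f\|^2\le\|\mathbf Ac-f\|^2+\alpha\sum_k\mathbf W_{kk}\|c_k\|^2 .
\]

Take $c$ from Theorem~\ref{thm:main} on its event, and take $c=0$ otherwise. This choice does not depend on the data. After averaging over the data and the features, the first term is at most $C(M+1)N^{-2a+\varepsilon}$. The second term is at most
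\[
CN(\log N)^{p(b+1/2)}\,\E\max_k\big(|P_ng_k|^2/n\big)^{p/2}\le CN^{1+\varepsilon},
\]
where $\omega_k=\tau_kg_k$. By exchangeability, the sum over $i$ equals $(M+1)\E\|\hat G(\tilde u)-\Pi G(\tilde u)\|^2$.

Finally, $B^2\le CM^\varepsilon$. The Gaussian tail of $\|\tilde u\|_\cX$ gives $\mathbb P(\|G(\tilde u)\|>B)\le C\exp(-c(\log M)^{4/3})$, and so $\E\|\Pi G(\tilde u)-G(\tilde u)\|^2\le C/M$. The triangle inequality and the definition of $\Delta$ complete the proof.
\end{proof}

\subsection{Lower Bounds}
The exponents above cannot be improved, even for scalar outputs and a known input distribution. We use the classical random multilinear forms of Kahane, Salem and Zygmund \cite{Kahane}. Related lower bounds for a larger holomorphy class are proved in \cite{HWZ}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $0<a\le b$ and $\cV=\mathbb C$. Suppose that $|w_{[l]}|\le R2^{-(b-a)l}\|w\|_\cX$ for all $w\in\cX$ and all $l$. Suppose also that the coordinates $u_j$ are independent and centered under $\mu$, with finite variances $s_j^2\ge R^{-1}j^{-2b-1}$. For every $\varepsilon>0$ there is $c>0$ such that the following hold.
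\begin{enumerate}
\item[(i)] Every $N$-dimensional space $S\subset L^2(\mu)$ satisfies $\sup_{G\in\cG}\dist(G,S)\ge cN^{-a-\varepsilon}$.
\item[(ii)] Every estimator based on $M$ samples, with exact inputs and standard normal output noise, satisfies $\sup_{G\in\cG}\E\|\hat G-G\|_{L^2(\mu)}^2\ge cM^{-2a/(2a+1)-\varepsilon}$.
\end{enumerate}
\end{theorem}

The hypotheses hold for Mat\'ern fields in the Fourier basis, with $a=(s-s_0)/d$ in Remark~\ref{rem:cases}(b) and with $a=b=s/d$ in Remark~\ref{rem:cases}(c).

\begin{proof}
Fix an integer $k$. Constants may depend on $k$. For large $l$, choose $k$ disjoint groups of $q=\lfloor2^{l-1}/k\rfloor$ indices in level $l$, and set $D=q^k$. The $D$ products $Y_{\mathbf j}=\prod_{i=1}^k(u_{j_i}/s_{j_i})$, with one index from each group, are orthonormal. For $A\in\{\pm1\}^D$, let $G_A=\eta\sum_{\mathbf j}A_{\mathbf j}Y_{\mathbf j}$.

Apply Hoeffding's inequality on a product of $1/(2k)$-nets of the real unit spheres, each of size at most $(1+4k)^q$. For at least $90\%$ of all $A$, the associated $k$-linear form has norm at most $C\sqrt q$ on real vectors, and hence also on complex vectors. Call these $A$ good. For good $A$,
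\[
|G_A(w)|\le C\eta\sqrt q\,\big(q^{a+1/2}\|w\|_\cX\big)^k .
\]
So $G_A\in\cG$ if $\eta^2=cD^{-2a-1-1/k}$ with $c$ small.

(i) The average of $\dist(G_A,S)^2$ over all $A$ is $\eta^2\sum_{\mathbf j}\dist(Y_{\mathbf j},S)^2\ge\eta^2(D-N)$. The bad $A$ contribute at most $0.1\eta^2D$. Choosing $2N\le D\le CN$, we find a good $A$ with $\dist(G_A,S)^2\ge0.4\eta^2D\ge cN^{-2a-1/k}$.

(ii) Choose $D\asymp M^{1/(2a+1+1/k)}$ with $M\eta^2\le1/100$. Project the estimator onto the span of the $Y_{\mathbf j}$, and project each coefficient onto $[-\eta,\eta]$. This does not increase the loss, which is now at most $4\eta^2D$. Changing one sign of $A$ changes the law of the data by $2M\eta^2$ in relative entropy, and hence by at most $0.1$ in total variation. So the risk averaged over all $A$ is at least $0.9\eta^2$ for each coefficient. The bad $A$ contribute at most $0.4\eta^2D$ in total. Therefore some good $A$ has risk at least $0.5\eta^2D\ge cM^{-(2a+1/k)/(2a+1+1/k)}$.

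In both parts, take $k$ large.
\end{proof}

Theorem~\ref{thm:main} holds for every finite $\nu$, but it fails in the limit $\nu=\infty$.

\begin{theorem}[Gaussian Features]\label{thm:gauss}
Let $b>0$, let the $u_j\sim\mathcal N(0,j^{-2b-1})$ be independent, and let $G(u)=1/(1+u_1^2)$. Let $\omega_k=\sigma g_k$ with $\sigma$ fixed. There is $C=C(b,\sigma)$ such that, for $N\ge2$, with probability at least $1-C/N$,
\[
\inf_{c\in\mathbb C^N}\Big\|G-\sum_kc_k\phi_{\omega_k}\Big\|_{L^2(\mu)}\ge\exp\big(-C\sqrt{\log N}\big).
\]
\end{theorem}

This pair $(\mu,G)$ satisfies Assumptions~\ref{as:in} and~\ref{as:op} with $\cX=\cH_{\mathbb C}$, $a=b$ and $r=1/2$.

\begin{proof}
We may assume that $N$ is large. With probability at least $1-C/N$, we have $\max_k|\omega_{k1}|\le2\sigma\sqrt{\log N}$, and the $4N\times N$ matrix $(\omega_{kj})_{2\le j\le4N+1,\,k\le N}$ has smallest singular value at least $\sigma\sqrt N/2$ \cite{DS}.

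Let $s_j^2=j^{-2b-1}$, $f=\sum_kc_k\phi_{\omega_k}$, and $\tilde c_k=c_k\exp(-\frac12\sum_{j\ge2}s_j^2\omega_{kj}^2)$. Then $\bar f=\E[f\mid u_1]=\sum_k\tilde c_ke^{i\omega_{k1}u_1}$. Given $u_1$, the functions $1$ and $u_j/s_j$, $j\ge2$, are orthonormal. Bessel's inequality gives
\[
\|G-f\|^2\ge\|G-\bar f\|^2+\E\sum_{j=2}^{4N+1}s_j^2\Big|\sum_k\omega_{kj}\tilde c_ke^{i\omega_{k1}u_1}\Big|^2\ge\|G-\bar f\|^2+cN^{-2b}\sum_k|\tilde c_k|^2 .
\]
If $\|G-f\|\le1$, it follows that $\sum_k|\tilde c_k|\le CN^{b+1/2}$. By \eqref{eq:herm}, the Hermite coefficient of $\bar f$ of degree $q$ has modulus at most $CN^{b+1/2}(4e\sigma^2\log N/q)^{q/2}$. This is at most $1/N$ for a suitable even $q\asymp\log N$.

On the other hand, $G(u)=\int_0^\infty e^{-t}\cos(tu_1)\,dt$. Its coefficient of even degree $q$ has modulus
\[
\frac1{\sqrt{q!}}\int_0^\infty t^qe^{-t-t^2/2}\,dt\ge e^{-C\sqrt q},
\]
as one sees by integrating over $[\sqrt q,\sqrt q+1]$ and using Stirling's formula. Hence $\|G-\bar f\|\ge e^{-C\sqrt q}-1/N$, which proves the claim.
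\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Burgers' Equation}
Consider $w_t+ww_x=\mu_0w_{xx}$ on $\mathbb T$ with $\mu_0>0$, and let $G$ map $u=w(\cdot,0)$ to $w(\cdot,1)\in L^2$. Set $\bar u=\int_0^1u$ and $U(y)=\int_0^y(u-\bar u)$. The Cole--Hopf formula reads
\[
G(u)=\bar u-2\mu_0\frac{\Theta'}{\Theta},\qquad\Theta(x)=\int_0^1K(x-\bar u-y)e^{-U(y)/(2\mu_0)}\,dy,
\]
where $K$ is the periodic heat kernel at time $\mu_0$. The kernel is entire and periodic, and it is positive on $\mathbb R$. If $\|\operatorname{Im}u\|_{L^2}$ is small enough, the argument of the integrand lies in $[-\pi/4,\pi/4]$, and so $|\Theta'/\Theta|\le C$. Thus Assumption~\ref{as:op} holds with $\cX=L^2$ and with $\cK$ the whole real space.

The benchmark in \cite{YS} uses a Mat\'ern field of order $s=3/2$. We obtain the approximation error $O(N^{-3/2+\varepsilon})$. With $N\asymp M^{1/4}$, the mean squared error is $O(M^{-3/4+\varepsilon}+\Delta^2)$.

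\subsection{Darcy Flow}
Let $G(u)=v\in H_0^1((0,1)^d)$ solve $-\operatorname{div}(e^u\nabla v)=f$ for a fixed $f\in H^{-1}$. If $\|\operatorname{Im}u\|_\infty<1$, then $\operatorname{Re}e^u\ge\cos(1)e^{-\|u\|_\infty}$. By the Lax--Milgram theorem, $G$ is holomorphic on this set and $\|G(u)\|\le Ce^{\|u\|_\infty}$. Thus Assumption~\ref{as:op} holds with $\cX=C(\mathbb T^d)$.

For a Mat\'ern field of order $s>d/2$, Remark~\ref{rem:cases}(c) gives the approximation error $O(N^{-s/d+\varepsilon})$. The mean squared error is $O(M^{-2s/(2s+d)+\varepsilon}+\Delta^2)$ with $N\asymp M^{d/(2s+d)}$.

\subsection{Discussion of Results}
For lognormal Darcy flow, $s/d$ is the exponent obtained in \cite{BCDM} for best $N$-term Hermite expansions in a wavelet-type representation of the field. For $s>d/2$, isotropic features reach it without knowing the covariance or selecting an index set.

Theorems~\ref{thm:main} and~\ref{thm:gauss} explain the role of the Student's $t$ distribution. The useful frequencies have scale $(\log N)^\beta$, where $\beta$ depends on the problem. A polynomial tail supplies all these scales at a logarithmic cost. The same proof works for Gaussian features whose scale is tuned to lie in $[m^\beta,2m^\beta]$.

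The results have limits. They are asymptotic, and the constants may be large. The lower bounds concern the class $\cG$, so a particular PDE may allow faster rates. Theorem~\ref{thm:learn} does not cover the regime $N>M$ used in the experiments of \cite{YS}. It requires noisy inputs to be smoothed first, and its choice of $N$ depends on $a$. The discontinuous Darcy coefficients in \cite{YS} are not covered.

\section{Conclusion}\label{sec:concl}
For holomorphic operators with bounded or Gaussian inputs satisfying Assumptions~\ref{as:in} and~\ref{as:op}, one fixed Student's $t$ distribution gives the optimal worst-case exponents in both the number of features and the number of samples. The Monte Carlo rate is therefore not a barrier for random feature operator learning. Two natural open problems are to remove the condition $s>d/2$ in the maximum norm, and to treat operators whose domain of holomorphy shrinks as the input grows.

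\section*{Appendix A: Noisy Inputs}
Suppose that the law of $u$ satisfies Assumption~\ref{as:in}, and that we observe $u+\eta g'$, where $g'$ is independent white noise and $0<\eta\le1$. This is the usual idealization of point values with independent errors, with $\eta^2$ equal to the error variance divided by the number of grid points. Choose $L\ge1$ with $2^L\asymp\eta^{-2/(2b+1)}$, and set
\[
\tilde u=\sum_{l\le L}(u+\eta g')_{[l]} .
\]
This smoothing step uses the basis and the exponent $b$, although the features do not.

On the retained levels, $\eta\le C2^{-(b+1/2)l}$. By Remark~\ref{rem:gauss}, the law of $\tilde u$ satisfies Assumption~\ref{as:in} with a constant that does not depend on $\eta$. Moreover,
\[
\big(\E\|\tilde u-u\|_\cX^4\big)^{1/4}\le C2^{-aL}+C\eta2^{(b-a+1/2)L}\le C2^{-aL}.
\]
Suppose that $\cK=\cH\cap\cX$, as in both examples of Section~\ref{sec:ex}. Cauchy's estimate along the segment from $u$ to $\tilde u$ gives
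\[
\|G(\tilde u)-G(u)\|\le Ce^{R(\|u\|_\cX+\|\tilde u\|_\cX)}\|\tilde u-u\|_\cX .
\]
By H\"older's inequality, the input contribution to $\Delta^2$ is at most $C\eta^{4a/(2b+1)}$.

\end{document}
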